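# The Calculus of Disentanglement Is Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for weakly supervised disentanglement have been proved one method at a time. Shu et al. (2020) proposed consistency and restrictiveness as a common language for them, but it has not been known which other guarantees are possible, or how to decide what a new form of supervision achieves. We answer both questions for $n$ continuous factors with no preferred scale. First, whatever the supervision and inductive bias, every guarantee about finitely many examples reduces to consistency on a lattice of sets of factors, together with a finite group of permutations and sign changes. Second, for every protocol built from sharing and comparing factors, we find exactly which models match the data. Such a protocol rules out all nonlinear entanglement if and only if it detects $n(n-1)$ linear shears. Third, when the annotated examples are independent, distribution matching can be dropped. One unknown, noisy yes/no question about how $k$ examples rank is enough, provided every factor can affect the answer. Any $n$-dimensional encoder whose rankings predict the answers with excess risk $\epsilon$ is disentangled up to error $\tilde O(\epsilon^{1/k})$, and no exponent above $1/(k-1)$ holds in general.

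## 1 Introduction

An image of an object is shaped by a few underlying factors, such as size, color and pose. A representation is disentangled when each of its coordinates follows one factor. Unlabeled data cannot single out such a representation (Locatello et al., 2019), and full labels are costly. Much attention has therefore gone to weak supervision, in which a person reports, say, that two objects have the same pose or that one is larger.

Shu et al. (2020) split disentanglement into *consistency* and *restrictiveness*, gave a calculus for combining these properties, and applied it to restricted labeling, match pairing and rank pairing. Later work treated hidden sharing patterns (Locatello et al., 2020), augmentations (von Kügelgen et al., 2021), interventions (Brehmer et al., 2022) and partial views (Yao et al., 2024). Each result fixes a method and proves a guarantee for it. The general question has remained: which guarantees can weak supervision give at all, and which methods give them?

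We make three contributions.

1. We prove that the calculus is complete: it describes every scale-free guarantee of every method, up to permutations and signs (Theorem 1). The proof classifies, by their action on finite sets, all groups of homeomorphisms of $\mathbb R^n$ that contain the coordinatewise increasing maps.
2. We define a general class of supervision protocols and determine exactly what each one identifies. Nonlinear identifiability reduces to finitely many linear tests (Theorem 2).
3. We show that any ordinal annotator who is sensitive to all factors guarantees disentanglement through prediction alone (Theorem 3). The annotator may be unknown, the fit may be approximate, and the encoder may be stochastic and discontinuous.

None of the results assumes independent factors or differentiable maps.

## 2 From Particular Methods to Arbitrary Weak Supervision

A model is a triple $(p,g,e)$. The prior $p$ has a positive density on $\mathbb R^n$, the generator $g$ is a homeomorphism from $\mathbb R^n$ onto the data space, and the encoder is $e=g^{-1}$. Any product of open intervals can replace $\mathbb R^n$.

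Data come from an oracle $(p^*,g^*,e^*)$ with factors $S\sim p^*$. A learned model assigns them the code $Z=f(S)$, where the *alignment*
$$f=e\circ g^*$$
is a homeomorphism of $\mathbb R^n$.

A *method* consists of a hypothesis class, a form of supervision and a learning algorithm. Its **ambiguity set** $\mathcal F$ is the set of all alignments that it can return, over all oracles in the class. The guarantees we study depend on the method only through $\mathcal F$. To cover every method, we let $\mathcal F$ be an arbitrary set of homeomorphisms.

A **rescaling** applies an increasing homeomorphism of $\mathbb R$ to each coordinate. We write $T$ for the group of rescalings. Rescaling does not affect disentanglement: size may be recorded as a diameter or as a volume.

## 3 Defining Guarantees

### 3.1 Ordinal Questions

The *order type* of a tuple $\mathbf s=(s^1,\dots,s^k)$ of items in $\mathbb R^n$ is the list of signs of all differences $s^a_i-s^b_i$. It consists of $n$ rankings of the items, possibly with ties. A tuple is *tie-free* if distinct items differ in every coordinate.

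An **ordinal question** is any function $\Phi$ of the order type, for any $k$. A method **guarantees** $\Phi$ if the learned code always answers it correctly:
$$\Phi(f(s^1),\dots,f(s^k))=\Phi(s^1,\dots,s^k)\qquad\text{for all }f\in\mathcal F\text{ and all }\mathbf s .$$
Ordinal questions are exactly the functions of tuples that are invariant under $T$. If a method leaves the scales undetermined, so that $T\subseteq\mathcal F$, then every function of tuples that it guarantees is ordinal.

Consistency is an example. In our setting, the encoder and generator consistency of Shu et al. on $I\subseteq[n]$ together say that
$$C(I):\qquad s_I=s'_I\iff f(s)_I=f(s')_I .$$
Restrictiveness is $R(I)=C([n]\setminus I)$. Many ordinal questions look quite different. One may ask whether an item dominates another, whether it wins on most factors, or whether it lies on the Pareto front of ten items.

### 3.2 Lattices and Basic Questions

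A **lattice** is a family $\mathcal L$ of subsets of $[n]$ that contains $\varnothing$ and $[n]$ and is closed under union and intersection. These are the closure rules of the calculus of Shu et al.

Let ${\downarrow}i$ be the smallest member of $\mathcal L$ containing $i$. Factors with the same ${\downarrow}i$ form a *block*. For a block $B$, write ${\downarrow}B$ for this common set and $B^-={\downarrow}B\setminus B$. The set $B^-$ lies in $\mathcal L$, because it is the union of the sets ${\downarrow}j$ with $j\in B^-$.

The **basic questions** of $\mathcal L$ concern two items $s,s'$.

- **Match questions.** For $I\in\mathcal L$: is $s_I=s'_I$?
- **Rank questions.** For a block $B=\{i\}$ of size one: is $s_{B^-}=s'_{B^-}$ and $s_i<s'_i$?

Let $\mathrm{Tri}(\mathcal L)$ be the group of homeomorphisms that preserve all the basic answers. These maps are block triangular: $f_i$ depends only on $s_{{\downarrow}i}$, and it increases in $s_i$ when $\{i\}$ is a block.

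A *signed permutation* permutes the coordinates and changes some of their signs. If its permutation preserves $\mathcal L$, it normalizes $\mathrm{Tri}(\mathcal L)$. A **triangular group** is a group $W\,\mathrm{Tri}(\mathcal L)$, where $W$ is a group of such signed permutations.

Finally, for $i\neq j$, the **shear** $E_{ij}$ replaces $s_i$ by $s_i+s_j$ and leaves the other coordinates alone.

## 4 A Complete Calculus of Disentanglement

**Theorem 1 (Completeness).** *For every set $\mathcal F$ of homeomorphisms of $\mathbb R^n$ there is a triangular group $H=W\,\mathrm{Tri}(\mathcal L)$ with the following properties.*

1. *$\mathcal F\subseteq H$.*
2. *An ordinal question is guaranteed if and only if it is a function of the basic answers on pairs of its items and is invariant under $W$.*
3. *On any finite set, each element of $H$ agrees with an element of the group generated by $\mathcal F$ and $T$.*

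*The lattice is unique. We have $j\in{\downarrow}i$ if and only if $E_{ij}\in H$, if and only if $E_{ij}$ preserves every guaranteed ordinal question.*

By part 1, every learned model satisfies $C(I)$ for all $I\in\mathcal L$ once its coordinates are renumbered. By part 2, nothing further is guaranteed except information about numbering and orientation.

> **Consequences of completeness**
>
> **No other guarantees.** Every guaranteed ordinal question is a combination of match and rank questions.
>
> **Consistency or nothing.** Let $n\ge2$. Either a method guarantees $C(I)$, up to renumbering, for some $I\ne\varnothing,[n]$, or the ordinal questions it guarantees depend only on which items are identical.
>
> **One question suffices.** If a guaranteed question depends on all $n$ rankings of a tie-free tuple, the method guarantees full disentanglement up to renumbering.

The second statement is the case distinction $\mathcal L\neq\{\varnothing,[n]\}$ or $\mathcal L=\{\varnothing,[n]\}$. For the third, the basic questions can see ranking $i$ in a tie-free tuple only if $\{i\}\in\mathcal L$.

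An inductive bias may make $\mathcal F$ much smaller than $H$, but no ordinal guarantee reflects the difference. Continuity is essential. Cutting a line at a point and exchanging the two halves preserves cyclic order but not linear order, a possibility that Theorem 1 excludes for homeomorphisms. All proofs are in Appendix B.

## 5 Formalizing Ordinal Supervision

Theorem 1 gives the form of a guarantee. To compute the lattice, we must specify how the data are collected.

**Sharing trees.** A sharing tree on $k$ items assigns to each $a\ge2$ a parent $b(a)<a$ and a set $I_a\subseteq[n]$. We draw $s^1\sim p$. Each later item copies the factors $I_a$ from its parent and draws the others from their conditional law under $p$. Taking $I_a=\varnothing$ gives an independent item.

**Ordinal protocols.** A protocol picks a sharing tree at random and samples a tuple from it. It then either discards the tuple or attaches a label from a finite set. The probabilities of these outcomes may depend arbitrarily on the tree and the order type, provided that tuples are kept with positive probability. The learner sees only the observations and the label. Let $Q_p$ be the law of a kept tuple and its label.

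This class contains match pairing, rank pairing, grouped observations, and sequences in which hidden subsets of factors are resampled. It also allows noisy annotators and selection bias.

As in Shu et al., the learner knows the protocol and matches distributions. An alignment $f$ matches the unlabeled data if $f_\#p^*=p$. We say that $f$ **passes** if in addition $f_\#Q_{p^*}=Q_p$, where $f$ acts on each item and leaves the label unchanged.

## 6 Analysis of Weak Supervision Methods

### 6.1 Exact Guarantees from Distribution Matching

**Theorem 2 (Shear test).** *Every ordinal protocol has a triangular group $H=W\,\mathrm{Tri}(\mathcal L)$ such that, for all priors $p^*,p$ and every homeomorphism $f$ with $f_\#p^*=p$,*
$$f\text{ passes}\iff f\in H .$$
*In particular, $j\in{\downarrow}i$ if and only if $E_{ij}$ passes for one oracle, or equivalently for all oracles. The protocol guarantees full disentanglement up to renumbering if and only if no shear passes.*

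The shears determine $\mathcal L$, and testing the signed permutations determines the rest of $H$. These linear tests give the whole set of nonlinear solutions, and the answer does not depend on how the factors are correlated.

| Protocol | Shears that fail | Lattice |
|---|---|---|
| Match pairing on known sets $I_1,\dots,I_m$ | $E_{ij}$ with $i\in I_t$, $j\notin I_t$ for some $t$ | generated by $I_1,\dots,I_m$ |
| Rank pairing on factor 1 | all $E_{1j}$ | $\varnothing,\{1\},[n]$ |
| Pairs share factor 1 and are ranked by factor 2 | all $E_{1j}$, and $E_{2j}$ for $j\ge3$ | $\varnothing,\{1\},\{1,2\},[n]$ |
| Rank pairing on a uniformly random, undisclosed factor | all | all subsets |
| Independent pairs, kept only if the first dominates the second | all | all subsets |

The first row shows that every lattice occurs. It also shows that no inference rule is missing from the calculus of Shu et al. on this hypothesis class.

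### 6.2 Guarantees without Distribution Matching

Shu et al. ask whether algorithms other than distribution matching admit guarantees. For independently sampled items, ordinary prediction does.

Measure each factor by its quantile, so that $S\in(0,1)^n$ has uniform marginals. Assume that its density lies in $[\beta,1/\beta]$ for some $\beta>0$. Let the code $Z\in\mathbb R^n$ be *any* random vector defined jointly with $S$. This allows stochastic encoders, observation noise and nuisance variables. Let $U_j$ be the quantile of $Z_j$, with ties broken at random so that $U_j$ is uniform.

An annotator sees $k\ge2$ independent items. Given their factors $\mathbf S$ and codes $\mathbf Z$, the answer is yes with probability $\phi(\mathbf S)$, where $\phi$ is an unknown function of the order type. We call $\phi$ **$\gamma$-sensitive** if, for each $i$, changing only ranking $i$ of some tie-free order type to another strict ranking changes $\phi$ by at least $\gamma>0$. Dominance, majority for odd $n$, and the parity of the number of factors won are all 1-sensitive.

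The learner predicts the answer by a function $\hat\phi$ of the order type of the codes. Its excess squared loss is
$$\epsilon=\mathbb E\big(\phi(\mathbf S)-\hat\phi(\mathbf Z)\big)^2 .$$
Write $\|t\|_\circ$ for the distance from $t$ to the nearest integer. The symbol $\lesssim$ hides constants that depend only on $n,k,\beta$.

**Theorem 3 (Any sensitive annotator disentangles).** *Let $\phi$ be $\gamma$-sensitive and let $\eta=\epsilon/\gamma^2\le1$. There are a permutation $\pi$, signs $\sigma_i$ and offsets $\theta_i$ such that, for every $i$,*
$$\mathbb E\,\big\|U_{\pi(i)}-\sigma_iS_i-\theta_i\big\|_\circ\;\lesssim\;\eta^{1/k}\log^{n-1}(3/\eta),$$
*where the right side is zero if $\eta=0$. For $k=2$, the same bound holds for one of $\mathbb E|U_{\pi(i)}-S_i|$ and $\mathbb E|U_{\pi(i)}-(1-S_i)|$.*

No decoder or regularizer is needed. The only restrictions on the learner are that it uses $n$ coordinates and reads them through their rankings. The offsets are unavoidable for $k\ge3$: an annotator who uses only cyclic order, as one might for hue, cannot reveal where the circle is cut.

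The exponent does not depend on $n$ and is close to the best possible.

**Proposition 1.** *For $n=2$ and each $k\ge2$, Theorem 3 fails if $1/k$ is replaced by any exponent greater than $1/(k-1)$.*

**Corollary 1 (Finite samples).** *In the setting of Theorem 3, let $\mathcal E$ be a class of real functions on the data space that contains a strictly increasing function of each factor. Suppose that the sets $\{(x,x'):u(x)<u(x')\}$, $u\in\mathcal E$, have VC dimension $d\ge 1$. Fit an encoder in $\mathcal E^n$ and a $[0,1]$-valued table $\hat\phi$ by least squares on $N$ annotated tuples. With probability at least $0.9$, the error in Theorem 3 is $\tilde O\big((d/(\gamma^2N))^{1/k}\big)$.*

The constants come from Ramsey's theorem and are very large. The corollary gives a polynomial rate, but not a practical sample size.

## 7 Conclusion

Consistency and restrictiveness were introduced to analyze three methods. We have shown that they account for every ordinal guarantee of any method, and that for ordinal protocols the guarantee can be read off from linear shears. For independent items, a single unknown question that involves all the factors already forces a good predictor to disentangle them.

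Several problems remain. The classification assumes continuous factors on a product of intervals, and it does not address guarantees that refer to a preferred scale, such as distances. Theorem 3 does not cover protocols with shared factors. Its exact exponent, and whether it holds with moderate constants, are open.

# Appendix

Appendix A relates our results to earlier work and credits the ideas we use. Appendix B contains the proofs.

## A Connections to Existing Results

**Guarantees for particular methods.** The union and intersection rules are due to Shu et al. (2020). In our setting, Theorem 2 recovers their positive and negative results for match and rank pairing. Locatello et al. (2020) handle a hidden shared set of known size, with independent factors and a smooth generator. Yao et al. (2024) give sufficient rules for identifying blocks from partial views. Lachapelle and Lacoste-Julien (2022) obtain partial disentanglement described by a sparsity pattern and a permutation. Theorem 1 explains why conclusions of this shape recur.

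**General accounts of indeterminacy.** Xi and Bloem-Reddy (2023) describe non-identifiability through transformations of the latent space and study the tasks that survive them. Our ambiguity sets and guaranteed questions follow that viewpoint. The new step is to classify the possible outcomes.

**Groups containing the diagonal maps.** Borevich (1976) showed that subgroups of $\mathrm{GL}_n$ containing the diagonal matrices are described by zero patterns and permutations, except over small fields. Theorem 1 is a nonlinear analogue. We cannot reduce to the linear case, since an alignment need not be differentiable anywhere. Lemma 2 instead studies maps that permute the translates of a cone, a theme going back to Alexandrov (1967).

**Reducts of linear orders.** The closed groups above the automorphism group of a countable set with $n$ generic linear orders were classified by Cameron (1976) for $n=1$, Linman and Pinsker (2015) for $n=2$, and Simon (2022) in general. These are the closest predecessors of Theorem 3, and the same permutations, reversals and rotations appear there. They concern exact symmetries of tie-free structures, so they involve neither error rates nor the shared factors that produce our lattices. For dominance with $n=2$, Winkler (1991) proved essential uniqueness of the two rankings on a random finite set.

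Lemmas 3 and 4 use the method of canonical functions (Bodirsky et al., 2013), which Linman and Pinsker apply to rows and columns in the plane. Step 1 of Lemma 3 is a form of the known fact that invariant orders on a product are lexicographic (Fishburn and Graham, 1993).

## B Proofs

### B.1 Tools and Notation

Besides invariance of domain, we use two standard theorems.

- **Kuratowski–Ulam** (Kechris, 1995, Theorem 8.41). A Borel subset of $\mathbb R^a\times\mathbb R^b$ is comeager if its section over every point of $\mathbb R^a$ is comeager.
- **Product Ramsey theorem** (Graham et al., 1990, Section 5.1). For all $q,m,c$ there is $L$ such that every $c$-coloring of $\binom{[L]}2^q$ is constant on some $\binom{R_1}2\times\dots\times\binom{R_q}2$ with all $|R_t|=m$.

In B.2–B.4, $G$ is the group generated by $\mathcal F$ and $T$. An *$I$-flat* is a set on which $s_I$ takes a prescribed value and the other coordinates are free.

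A *cell* is the set of all $k$-tuples with a given order type. The cells are the $T$-orbits. Each is convex and open in its linear span, and its relative boundary is a union of cells of smaller dimension. The *agreement set* of items $a,b$ is $\{i:s_i^a=s_i^b\}$, which is constant on a cell.

Each $G$-orbit of tuples is a finite union of cells. A cell is *top* if it has the largest dimension in its orbit. Let $\mathcal L_0$ be the family of agreement sets of the top cells for $k=2$.

### B.2 Orbits and Flats

**Lemma 1.** *For every $k$, all agreement sets of a top cell belong to $\mathcal L_0$.*

*Proof.* A top cell is open in its orbit, since the closures of the other cells in the orbit miss it. Conversely, a cell that is open in its orbit is top. Indeed, $G$ acts transitively on the orbit by homeomorphisms, so the local dimension is the same everywhere.

Let $O$ be an orbit of $k$-tuples and let $\mathrm{pr}$ select two items. Then $O'=\mathrm{pr}(O)$ is an orbit of pairs. The map $\mathrm{pr}$ sends each cell onto a cell, and this restriction is open because it is linear.

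Take a point of $O$ over a top cell of $O'$. Its neighborhoods in $O$ map to neighborhoods in $O'$. By equivariance, the same holds at every point of $O$. So the image of a top cell of $O$ is open in $O'$, and is therefore top. ∎

The main step is to show that no element of $G$ can bend these flats around a corner.

**Lemma 2.** *For every $I\in\mathcal L_0$ and $f\in G$ there is a set $J$ such that $f$ maps every $I$-flat onto a $J$-flat.*

*Proof.* Put $d=n-|I|$. We may assume $0<d<n$. Call $J$, and every $J$-flat, *admissible* if $J\in\mathcal L_0$ and $|J|=|I|$.

For each admissible $J$, choose an orbit $O_J$ of pairs that has a top cell with agreement set $J$. Let $\Gamma_J=\{y:(0,y)\in O_J\}$. Since $T$ contains the translations,
$$f(x+\Gamma_J)=f(x)+\Gamma_J\qquad\text{for all }x. \tag{1}$$
The set $\Gamma_J$ is covered by finitely many admissible flats and flats of dimension less than $d$. The chosen top cell gives an open orthant $c_J$ of the $J$-flat through $0$, and $c_J$ is open in $\Gamma_J$.

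*Step 1: most points are good.* Call $y$ *good* if, for each admissible flat through $y$, the map $f$ sends a neighborhood of $y$ in that flat into an admissible flat.

Fix an admissible $J$. Any ball in a $J$-flat lies in some $x+c_J$. By (1), its image is covered by finitely many flats, each admissible or of dimension less than $d$. Their preimages are closed, so a smaller ball maps into just one of them. By invariance of domain, that flat has dimension $d$ and is admissible.

Thus the points that satisfy the condition for $J$ form an open dense subset of every $J$-flat. They also form a countable union of closed subsets of $\mathbb R^n$, as one sees by fixing the radius and the direction of the target flat. By Kuratowski–Ulam, the good points are comeager.

*Step 2: orthants stay flat.* Write $\Gamma=\Gamma_I$ and $c=c_I$. A point of $\Gamma$, or of a translate of it, is *regular* if the set coincides near that point with an admissible flat. Otherwise it is *singular*. The singular points are closed in $\Gamma$, and all points of $c$ are regular.

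If $y\in x+\Gamma$ is good and regular, then $f(y)$ is regular in $f(x)+\Gamma$. To see this, take a small neighborhood of $y$ in $x+\Gamma$. Its image is open in $f(x)+\Gamma$ by (1), and open in an admissible flat by invariance of domain.

Let $\Delta$ be a countable dense subset of the singular points of $\Gamma$. By Step 1, for a comeager set of $x$, every point of $f(x)+\Delta$ is the image of a good point. For such $x$, these preimages must be singular in $x+\Gamma$. By continuity, $f^{-1}$ sends all singular points of $f(x)+\Gamma$ to singular points of $x+\Gamma$. Hence $f$ sends all regular points of $x+\Gamma$ to regular points.

In particular, $f(x+c)$ is a connected set of regular points. The flat attached to a regular point is locally constant, so $f(x+c)$ lies in one admissible flat. This is a closed condition on $x$: it says that $f_J$ is constant on $x+c$ for one of finitely many $J$. It therefore holds for every $x$.

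*Step 3: the direction is constant.* Each $I$-flat is an increasing union of translates of $c$, so $f$ maps it into an admissible flat. The same argument applies to $f^{-1}$ and to every admissible set. Hence $f$ maps each $I$-flat onto an admissible flat.

For each admissible $J$, the values $s_I$ whose flats map onto $J$-flats form a closed set. These finitely many sets partition the connected space $\mathbb R^I$, so only one is nonempty. ∎

### B.3 Proof of Theorem 1

*The lattice.* Let $\mathcal L$ consist of the sets $I$ such that each $f\in G$ carries the partition into $I$-flats to the partition into $J$-flats for some $J$. Write $J=fI$. This defines an action of $G$ on $\mathcal L$, and $|fI|=|I|$ by invariance of domain. Lemma 2 gives $\mathcal L_0\subseteq\mathcal L$.

The coarsest common refinement of the partitions for $I$ and $J$ is the partition for $I\cup J$. Their finest common coarsening is the partition for $I\cap J$. Bijections preserve both operations. So $\mathcal L$ is a lattice, and $G$ acts on it by automorphisms.

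*Part 1.* The sets ${\downarrow}B$ are exactly the nonempty members of $\mathcal L$ that are not unions of smaller members. The union of the members strictly inside ${\downarrow}B$ is $B^-$. Hence each $f\in G$ induces a permutation of the blocks that preserves their sizes.

Choose a permutation $\pi$ of $[n]$ inducing it. Then $fI=\pi(I)$ for all $I\in\mathcal L$. Undoing $\pi$ turns $f$ into a map $h$ that satisfies $C(I)$ for all $I\in\mathcal L$. If $\{i\}$ is a block, $h_i$ is injective in $s_i$ when the other coordinates are fixed. It is therefore monotone, in a direction that is constant by continuity. After changing signs, we obtain $f\in w\,\mathrm{Tri}(\mathcal L)$ for a signed permutation $w$ preserving $\mathcal L$.

Let $W$ be the set of all such $w$ for which $w\,\mathrm{Tri}(\mathcal L)$ meets $G$. These maps normalize $\mathrm{Tri}(\mathcal L)$. So $W$ is a group, and
$$G\subseteq H:=W\,\mathrm{Tri}(\mathcal L)=G\,\mathrm{Tri}(\mathcal L).$$

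*Tuples with the same basic answers lie in one $G$-orbit.* A *stratum* is the set of all $k$-tuples with prescribed answers to the match questions. The group $G$ permutes the strata.

Let $c$ be a top cell and $\Sigma$ its stratum. By Lemma 1, the agreement sets of $c$ lie in $\mathcal L$. Hence $\Sigma$ lies in the span of $c$, and $c$ is open in $\Sigma$. Moving this neighborhood by $G$, we see that every orbit meets every stratum in a relatively open set. A connected subset of a stratum therefore lies in a single orbit.

Now fix any stratum $\Sigma$. For $I\in\mathcal L$, write $a\sim_Ib$ if items $a,b$ agree on $I$ in $\Sigma$. Induction over the blocks, ordered by inclusion of ${\downarrow}B$, shows that $\mathbf t\in\Sigma$ exactly when, for every block $B$ and all $a\sim_{B^-}b$,
$$t^a_B=t^b_B\iff a\sim_{{\downarrow}B}b .$$
Thus $\Sigma$ is a product with one factor for each block $B$ and each class of $\sim_{B^-}$. That factor is a space of finitely many distinct labeled points in $\mathbb R^B$. It is connected when $|B|\ge2$. When $|B|=1$, its components are the orderings of the points, which the rank questions record. So the tuples with given basic answers form a connected subset of a stratum, proving the claim.

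*Parts 2 and 3.* An element of $\mathrm{Tri}(\mathcal L)$ preserves the basic answers, so it moves each tuple within its $G$-orbit. Since $H=G\,\mathrm{Tri}(\mathcal L)$, part 3 follows.

A guaranteed ordinal question is $G$-invariant. By the claim, it is a function of the basic answers, and by part 3 it is $W$-invariant. Conversely, any such function is $H$-invariant and hence guaranteed.

*Uniqueness.* If $j\in{\downarrow}i$, then $E_{ij}\in\mathrm{Tri}(\mathcal L)$. If $j\notin{\downarrow}i$, ask whether two items agree on some member of $\mathcal L$ of size $|{\downarrow}i|$. This question is $H$-invariant. The shear $E_{ij}$ changes its answer on any pair with agreement set exactly ${\downarrow}i$. This proves the stated equivalences, and the sets ${\downarrow}i$ determine $\mathcal L$. ∎

### B.4 Proof of Theorem 2

*The form of the data.* A sharing tree $\tau$ forces certain coordinates to be equal and so defines a linear space $V_\tau$ of tuples. In the free coordinates of $V_\tau$, the sampled tuple has density
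$$\prod_{a=1}^kp(s^a)\Big/\prod_{a=2}^kp_{I_a}(s^a_{I_a}), \tag{2}$$
where $p_I$ is the marginal density and $p_\varnothing=1$. This law is equivalent to Lebesgue measure on $V_\tau$. It is carried by the cells that span $V_\tau$.

The law depends on $\tau$ only through $V_\tau$. Indeed, a class of $m$ items forced to agree on $I$ is a subtree with exactly $m-1$ edges, all satisfying $I_a\supseteq I$. By downward induction on $I$, the number of edges in each class with $I_a=I$ is determined by $V_\tau$. These numbers determine (2).

Call this law $\mu_V^p$. Summing over the distinct spaces $V$ of all sharing trees on $k$ items, we have
$$Q_p(d\mathbf s,y)=\frac{\kappa_y(\mathbf s)}{m_p}\sum_V\mu_V^p(d\mathbf s).$$
Here $m_p>0$ is the probability of keeping a tuple. The nonnegative vector $\kappa=(\kappa_y)_y$ depends on the order type but not on $p$. We set $\kappa=0$ on cells that span no $V$.

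*The group.* Let $\mathcal F$ be the set of maps that pass for some pair of priors, and take $H=W\,\mathrm{Tri}(\mathcal L)$ from Theorem 1. Every passing map lies in $H$, so it remains to prove the converse.

Call a cell *tame* if all its agreement sets lie in $\mathcal L$. The cells spanning $V_\tau$ are tame exactly when all $I_a\in\mathcal L$, since their agreement sets are intersections of the $I_a$ along paths. In that case, call $V_\tau$ tame too. Let $\nu_d^p$ be the sum of $\mu_V^p$ over tame $V$ of dimension $d$, and let $\nu^p=\sum_d\nu_d^p$.

Suppose $f\in H$ and $f_\#p^*=p$. For $I\in\mathcal L$, the variables $S_I$ and $f(S)_{fI}$ are continuous functions of each other. So $f$ turns resampling given the first into resampling given the second. It therefore carries the law of a tame tree under $p^*$ to the law under $p$ of the tree with sets $fI_a$. This gives
$$f_\#\nu_d^{p^*}=\nu_d^p\qquad\text{for all }d. \tag{3}$$

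*Only tame cells are used.* Consider the part of the tuple marginal of $Q_p$ that is singular to $\nu^p$. Its support $K$ is the closure of the union of the non-tame cells with $\kappa\ne0$. This set does not depend on $p$.

By (3), every $f\in\mathcal F$ preserves $K$. So does $T$, and thus $K$ is a union of $G$-orbits. If $K$ were nonempty, a cell of largest dimension in $K$ would be both top and non-tame, contradicting Lemma 1. Hence $Q_p=\kappa\,\nu^p/m_p$.

*The labels.* If $f$ passes, then (3) gives
$$(\kappa\circ f)/m_p=\kappa/m_{p^*}\qquad\nu^{p^*}\text{-almost everywhere}.$$
The essential supremum of $\|\kappa\|_1$ under $\nu^p$ is positive and does not depend on $p$. Taking essential suprema and using (3), we get $m_p=m_{p^*}$. So $\kappa\circ f=\kappa$ almost everywhere.

For each value $v$ of $\kappa$, let $K_{v,d}$ be the support of $\mathbf 1\{\kappa=v\}\,\nu_d^p$. This is a union of cells that does not depend on $p$. By what we just showed, every $f\in\mathcal F$ preserves it. Membership in $K_{v,d}$ is therefore a guaranteed ordinal question, and all of $H$ preserves it.

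For $\nu_d^p$-almost every tuple $\mathbf s$, the only $v$ with $\mathbf s\in K_{v,d}$ is $\kappa(\mathbf s)$. Together with (3), this shows that any $f\in H$ with $f_\#p^*=p$ satisfies $\kappa\circ f=\kappa$ almost everywhere. Integrating gives $m_p=m_{p^*}$, so $f$ passes.

Shears carry positive densities to positive densities. The remaining assertions thus follow from the last statement of Theorem 1. ∎

### B.5 Rigidity of Rankings

Let $\varphi$ and $\psi$ be functions of order types of $k$ items, with values in a common set of labels. Assume that, on tie-free types, $\varphi$ depends on every ranking. Adjacent exchanges connect all strict rankings. So each $i$ has a *witness*: a tie-free order type with two items, adjacent in ranking $i$, whose exchange in that ranking changes $\varphi$.

Consider total preorders $\le_1,\dots,\le_n$ on a subset of $(0,1)^n$.

- They **fit** if, for every tie-free $k$-tuple in the subset, $\varphi$ of its coordinate order type equals $\psi$ of its order type under the preorders.
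- They are **correct** on a finite tie-free set $A$ if, after renumbering, each $\le_i$ has no ties on $A$ and induces the cyclic order of coordinate $i$ or its reverse. When $k=2$, we require this for the linear order.

Fix such a set $A$. Its $i$th coordinates cut $(0,1)$ into open *$i$-gaps*. A *box* is a product of gaps, and an *$i$-slab* is the union of the boxes with a given $i$-gap. Let $\mathcal D$ be the union of all boxes. Let $T_A$ be the group of rescalings of $(0,1)^n$ that fix $A$ pointwise.

**Lemma 3.** *If preorders on $A\cup\mathcal D$ are $T_A$-invariant and fit, they are correct on $A$.*

*Proof.* Say that coordinate $i$ *leads* $\le_j$ on a set, with sign $\sigma$, if $\sigma x_i<\sigma y_i$ implies $x<_jy$ there.

*Step 1: one box.* Identify a box with $\mathbb R^n$ by increasing coordinate maps, so that $T_A$ acts as $T$. Then $P=\{v:0\le_jv\}$ is a convex cone with $P\cup(-P)=\mathbb R^n$. Either all points are tied, or the closure of $P$ is a half-space. That half-space is invariant under positive diagonal matrices, so it is a coordinate half-space. Thus $\le_j$ is either trivial on the box or has a unique leader.

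Every tie-free order type occurs in the box, and $\varphi$ depends on all $n$ rankings. Hence each coordinate leads exactly one preorder, and no preorder is trivial. It also follows that $\psi$ depends on every ranking on tie-free types.

*Step 2: two boxes.* Say that two boxes *overlap* in $\le_j$ if neither lies strictly below the other in its entirety. We claim that one coordinate then leads $\le_j$ on their union, and that the boxes have the same gap in that coordinate.

Overlap implies that we can name the boxes $b,b'$ so that some $y\in b'$ lies weakly between two points of $b$. Let $i$ lead on $b$, with positive sign, say. Put
$$t=\sup\{x_i:x\in b,\ x\le_jy\}.$$
Then $t$ lies in the $i$-gap of $b$. Points of $b$ with $x_i<t$ are strictly below $y$, and those with $x_i>t$ are strictly above it.

Every element of $T_A$ that fixes $y$ must fix $t$ in coordinate $i$. This forces $t=y_i$. Since $T_A$ is transitive on $b'$, the same description holds for all $y\in b'$. Two points of $b'$ with different $i$th coordinates can then be compared through a point of $b$ between them. This proves the claim.

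*Step 3: slabs.* Let $b,b'$ differ only in their $l$-gap, where $l\ne i$. Realize a witness for $i$ in $\mathcal D$ with one of its two special items in $b$ and the other in $b'$. To do so, place the item that is lower in ranking $l$ in the lower $l$-gap.

Exchange the $i$th coordinates of these two items. The label changes, while every other pair of items stays in its $T_A$-orbit. So some preorder compares the special items differently before and after. The boxes overlap in this preorder, and by Step 2 its leader on $b\cup b'$ must be $i$.

Chaining through boxes, we find that $i$ leads one preorder, with one sign, on each whole $i$-slab. Two slabs in different directions share a box, so no preorder has different leaders on different boxes. Renumber so that $i$ always leads $\le_i$.

A point outside an $i$-slab is strictly above or strictly below any given box of that slab in $\le_i$. For points of $\mathcal D$ this is Step 2. For points of $A$ it follows from invariance and nontriviality. Each point of the slab lies between two points of the given box, so the outside point is strictly above or below the whole slab.

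Thus $\le_i$ lists the $i$-slabs in some order, possibly reversing some of them. Lay out the $i$-gaps accordingly. This defines a piecewise isometry $\rho_i$ of $(0,1)$, apart from finitely many points. With $\rho=(\rho_1,\dots,\rho_n)$,
$$\varphi(\mathbf s)=\psi(\rho\mathbf s)\qquad\text{for tie-free tuples in }\mathcal D. \tag{4}$$
Each $a\in A$ sits at an endpoint $u_i(a)\in[0,1]$ of the rearranged gaps.

*Step 4: each $\rho_i$ is an isometry of the circle.* Each $i$-gap has two *ends*. Call ends $\alpha,\alpha'$ *equivalent* if the following holds for every item of every tie-free tuple in $\mathcal D$: moving its $i$th coordinate sufficiently close to $\alpha$ gives the same label as moving it sufficiently close to $\alpha'$.

Two ends that meet at an interior point are equivalent. An end $\alpha$ at an interior point $t$ is not equivalent to an end $\alpha'$ at any other point of $[0,1]$. To see this, realize a witness with its first special item very near $\alpha$, and move the second from $t-h$ to $t+h$ for small $h$. The label changes. If the first item is near $\alpha'$ instead, the same move changes no ranking.

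The outer ends $0$ and $1$ are equivalent exactly when $\varphi$ is *rotation invariant* in ranking $i$, meaning that moving the first item to last place never changes the label. So the equivalence classes are the pairs of ends that meet on $\mathbb R/\mathbb Z$, except that the outer pair may split into two singletons.

The same description holds for $\psi$ and the rearranged gaps. By (4), $\rho_i$ preserves equivalence in both directions. It therefore sends ends that meet on the circle to ends that meet on the circle, and it extends to a map $t\mapsto\pm t+\theta$ of $\mathbb R/\mathbb Z$.

If $k=2$, a rotation is just an exchange, so $\varphi$ is not rotation invariant. Outer ends then map to outer ends, and $\rho_i(t)$ is $t$ or $1-t$.

*Step 5: the points of $A$.* Suppose that $u_i(a)\ne\rho_i(a_i)$ on the circle. Realize a witness for $i$ with $a$ as one special item and all other items in $\mathcal D$. Move the second special item from just below $a_i$ to just above it. This changes $\varphi$.

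The rankings under $\le_l$ for $l\ne i$ do not change. If $\rho_i(a_i)\ne0$ on the circle, neither does the ranking under $\le_i$. If $\rho_i(a_i)=0$, that ranking is rotated. But then the two equivalent ends at $a_i$ become the outer ends, so $\psi$ is rotation invariant in ranking $i$. In both cases $\psi$ is unchanged, a contradiction.

Hence $u_i(a)=\rho_i(a_i)$ on the circle for every $a\in A$. These points are distinct, which proves correctness. ∎

Now divide each gap into $L$ equal intervals. Their products are *small boxes*. Let $\mathcal G$ be the grid of centers of the small boxes.

**Lemma 4.** *There is $L=L(n,k,|A|)$ such that any preorders that fit on $A\cup\mathcal G$ are correct on $A$.*

*Proof.* Choose two interval centers in every gap of every coordinate. Color this choice by the $n$ preorders induced on $A$ and the resulting subgrid, identifying different subgrids by increasing coordinate maps. The number of colors is bounded in terms of $n$ and $|A|$.

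For large $L$, the product Ramsey theorem gives $\max(k,3)+1$ centers in each gap such that all choices among them have the same color. Set aside the largest of these centers in each gap, and let $\mathcal G'$ be the grid formed by the rest.

On $A\cup\mathcal G'$, the comparisons of a pair depend only on its $T_A$-orbit. Indeed, a pair uses at most two centers in each gap. If it uses one, add the center that was set aside. If it uses none, add any two. Two pairs in the same orbit then correspond to each other in subgrids of the same color.

Any $\max(k,3)$ points of $A\cup\mathcal D$ can be moved into $A\cup\mathcal G'$ by $T_A$. So the comparisons extend to $T_A$-invariant relations on $A\cup\mathcal D$. These are total preorders, since that property involves three points at a time. They fit, since fitting involves $k$ points at a time. Lemma 3 applies. ∎

### B.6 Proof of Theorem 3

*Step 1: rounding.* On tie-free types, $\phi$ takes at most $M=(k!)^n$ values. For each $i$, take two values that exhibit $\gamma$-sensitivity. Between them there is a threshold $t_i$ at distance at least $\gamma/(2M)$ from all the values. Put
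$$\varphi=(\mathbf 1\{\phi>t_i\})_{i\le n},\qquad\psi=(\mathbf 1\{\hat\phi>t_i\})_{i\le n}.$$
Then $\varphi$ depends on every ranking. By Markov's inequality, $\Pr[\varphi(\mathbf S)\ne\psi(\mathbf Z)]\le4M^2\eta$.

*Step 2: a random set is usually ordered correctly.* Draw $r=n+4$ independent copies of $(S,Z)$. Let $A$ be the set of their factors, preordered by the coordinates of their codes. We claim that
$$\delta:=\Pr[\text{the preorders are not correct on }A]\lesssim\eta^{1/k}\log^{n-1}(3/\eta). \tag{5}$$

For this step, replace the law of $S$ by the uniform law and keep the conditional law of $Z$ given $S$. This changes the probability in Step 1 by a factor of at most $\beta^{-k}$, and $\delta$ by a factor of at most $\beta^{-r}$.

Given the first $r$ samples, draw an independent copy of $(S,Z)$ for each small box of Lemma 4, conditioned on $S$ lying in that box. Assign its code to the center of the box. A tie-free tuple in $A\cup\mathcal G$ has the same order type as the corresponding sampled factors. So if none of these tuples has a label mismatch, the preorders fit, and they are correct on $A$.

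Let $\lambda$ be the product over $i$ of the length of the shortest $i$-gap. These $n$ lengths are independent, and each is at most $t$ with probability at most $r(r+1)t$. Comparison with a product of $n$ independent uniform variables gives
$$\Pr[\lambda\le v]\lesssim v\log^{n-1}(3/v)\qquad(0<v\le1).$$
Summing over dyadic ranges of $\lambda$, and using $k\ge2$, we obtain
$$\mathbb E\big[\lambda^{-k}\mathbf 1\{\lambda\ge v\}\big]\lesssim v^{1-k}\log^{n-1}(3/v).$$

Each small box has volume at least $\lambda/L^n$. So the law of its sample has density at most $L^n/\lambda$ relative to the unconditioned law of $(S,Z)$. Index the small boxes by their positions in the grid, and fix the indices of a tie-free $k$-tuple. There are two cases.

- The tuple contains a point of $A$, and hence at most $k-1$ grid points. The probability that it has a mismatch and $\lambda\ge v$ is then $\lesssim v^{1-k}\eta$.
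- The tuple consists of grid points. The same probability is then $\lesssim\mathbb E[\lambda^{-k}\mathbf 1\{\lambda\ge v\}]\,\eta$.

The number of tuples depends only on $n$ and $k$. A union bound gives
$$\delta\lesssim\big(v+v^{1-k}\eta\big)\log^{n-1}(3/v).$$
Take $v=\eta^{1/k}$, or let $v\to0$ if $\eta=0$. This proves (5).

*Step 3: one permutation for all samples.* Return to the original law, and call the first $n+2$ samples *anchors*. There are $(n+1)!/2\ge n$ cyclic orders on the anchors up to reversal. So the $n$ factors induce $n$ different ones with probability at least
$$c_0=\beta^{n+2}\big((n+2)!\big)^{-n}.$$
We can therefore fix anchors with this property, together with their codes and quantiles, for which the conditional probability of incorrectness is at most $\delta/c_0$. We may assume $\delta/c_0<1$, since otherwise the bound is trivial.

Whenever the preorders are correct on $A$, the permutation $\pi$ and the signs $\sigma_i$ are determined by the anchors. Let $(S^1,U^1)$ belong to the first anchor. For the two remaining samples, define
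$$\xi=(S_i-S_i^1)\bmod1,\qquad\zeta=\sigma_i\big(U_{\pi(i)}-U^1_{\pi(i)}\big)\bmod1,$$
and likewise $\xi',\zeta'$. Correctness implies $\xi'<\xi\iff\zeta'<\zeta$. The variables $\xi'$ and $\zeta'$ are each uniform, and they are independent of $(\xi,\zeta)$. Hence
$$\mathbb E|\xi-\zeta|=\mathbb E\Big|\mathbb E\big[\mathbf 1\{\xi'<\xi\}-\mathbf 1\{\zeta'<\zeta\}\,\big|\,\xi,\zeta\big]\Big|\le\delta/c_0 .$$
This is the required bound, with $\theta_i=U^1_{\pi(i)}-\sigma_iS_i^1$.

For $k=2$, correctness concerns linear orders. The same computation applies with $\xi=S_i$, and with $\zeta$ equal to $U_{\pi(i)}$ or $1-U_{\pi(i)}$ according to the sign. ∎

### B.7 Proof of Corollary 1

Let $M'$ be the number of order types of $k$ items, including those with ties. Consider $m\ge d$ pairs, each consisting of a tuple and a real threshold. By Sauer's lemma, encoders in $\mathcal E^n$ assign order types to the tuples in at most $(3mk^2/d)^{dn}$ ways. For each assignment, the tables $\hat\phi$ produce at most $(m+1)^{M'}$ patterns of comparisons with the thresholds. So the subgraphs of the predictors have VC dimension $\lesssim d$.

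For bounded least squares over a class of subgraph dimension $D$ that contains the regression function, the expected excess risk is $O(D\log N/N)$ (Györfi et al., 2002, Theorem 11.5). Our class contains the regression function by assumption. Markov's inequality gives $\epsilon\lesssim d\log N/N$ with probability at least $0.9$. Theorem 3 then gives the bound, which is trivial when $\eta>1$. ∎

### B.8 Proof of Proposition 1

Let $S$ be uniform on $(0,1)^2$. The annotator selects the two items with the largest first factor and reports whether the two factors order them in the same way. This annotator is 1-sensitive.

Fix $0<t\le1/2$. Let $Z=S$, except that $Z_2=(S_2+\tfrac12)\bmod1$ when $S_1<t$. Then $U=Z$. Take $\hat\phi=\phi$. A prediction can be wrong only if at least $k-1$ items have first factor below $t$, so $\epsilon\le kt^{k-1}$.

If $\pi(2)=1$ or $\sigma_2=-1$, the error for factor 2 is $1/4$. Otherwise it is
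$$(1-t)\|\theta_2\|_\circ+t\,\|\theta_2-\tfrac12\|_\circ\ge t/2 .$$
So every choice of permutation, signs and offsets has error at least $\tfrac12(\epsilon/k)^{1/(k-1)}$. Letting $t\to0$ proves the proposition. ∎
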